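# Limits of Oblivious Dimension Reduction When the Outliers Are Chosen After the Map

Claude

*Autonomous unpublished manuscript*

## Abstract

Ding, Huang, Qin and Yang showed that *SVM with outliers* and *$k$-center clustering with outliers* can be solved after a random projection. Their outliers are arbitrary, but are fixed before the projection is drawn. We ask what remains possible when a computationally unbounded attacker sees the map first. We allow every data-oblivious map $\mathbb R^d\to\mathbb R^m$, including nonlinear and discontinuous ones, and we evaluate the solutions that a black-box $\lambda$-approximation algorithm may select in $\mathbb R^m$.

For $k$-center clustering of $n$ points with $z$ outliers, let $\Lambda=k\sqrt{d\ln(n/k)}$, and assume $16k\le n\le 2^d$, $\sqrt{n/k}\le z\le n/3$ and $\lambda\le\Lambda$. We prove that every map loses a factor $\Omega(\lambda^{m/d}\Lambda^{1-m/d})$ relative to the radius of the clean data. One dimension already achieves $O(\Lambda)$, so $d/\ln\Lambda$ dimensions improve on one by at most a constant factor. If the clean radius is known and $d\ge\log_2^2n$, we match the lower bound for all $m$ up to a factor $O((\ln\Lambda)^{m/d})$. For one-class SVM with constant normalized margin, constant $\lambda$, $m=\Omega(\log n)$ and $3d/m\le z\le n/3$, the optimal loss is $\Theta(\sqrt{d/m})$.

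## 1 Introduction

The *Johnson-Lindenstrauss (JL) transform* [Johnson and Lindenstrauss, 1984] reduces dimension without looking at the data. Ding et al. [2020] use it for optimization with outliers in three steps: project the input, let any existing algorithm select the inliers and solve the small instance, and lift the solution by convex combinations of the selected points.

**Proposition 1** ([Ding et al., 2020]). *Fix $n$ points in $\mathbb R^d$ and $\epsilon\in(0,1/2)$, and then draw a JL transform into $\mathbb R^m$. With constant probability, the three steps preserve the approximation ratio of the algorithm up to a factor $1+O(\epsilon)$. It suffices to take $m=O(\epsilon^{-2}\log n)$ for $k$-center clustering with outliers. It suffices to take $m=O((E+1)^2\epsilon^{-2}\log n)$ for one-class SVM with outliers, where $E$ is the squared ratio of the diameter to the optimal margin.*

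That work is motivated by outliers planted by an attacker, and by distributed and streaming data. These two motivations are in tension. If every data source applies the projection locally, then a corrupted source knows the projection, and Proposition 1 no longer applies.

For $k$-center clustering, every linear map with $m<d$ then fails completely: adding a long kernel vector to an inlier gives an outlier with the same image. Nonlinear maps have no such obvious weakness, and they can even be injective. So it is natural to ask whether a better map extends Proposition 1 to this attacker.

### 1.1 Our Contributions

We determine how well the framework can perform, over all oblivious maps, when the outliers are chosen after the map. Let $z$ be the number of outliers, let $\lambda\ge1$ be the approximation ratio of the black box, and put
$$\Lambda=k\sqrt{d\ln(n/k)}.$$

**$k$-center clustering with outliers.** Assume $16k\le n\le2^d$, $\sqrt{n/k}\le z\le n/3$ and $\lambda\le\Lambda$. Losses are measured against the optimal radius of the clean points.

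1. Every oblivious map loses a factor $\Omega(\lambda^{m/d}\Lambda^{1-m/d})$ (Theorem 2). In particular, a constant ratio requires $m\ge(1-O(1/\log d))\,d$, even for $k=1$ and an exact black box.
2. A nonlinear map into the real line loses only $O(\Lambda)$ (Theorem 3(i)). **Hence the optimal ratio is $\Theta(k\sqrt{d\ln(n/k)})$ for every $m$ from $1$ to $d/\ln\Lambda$.**
3. If the clean radius is known and $d\ge\log_2^2n$, the ratio $O((\lambda\ln\Lambda)^{m/d}\Lambda^{1-m/d})$ is achievable (Theorem 3(ii)). The lower bound also holds with known radius, so in this setting the exponent $1-m/d$ is exact.

**One-class SVM with outliers.** For $3\le z\le n/3$, every oblivious map loses a factor $\Omega(\min\{\sqrt{d/m},\sqrt z\})$ in the margin, already on unit vectors with margin at least $1/3$ (Theorem 1). On such inputs a Gaussian matrix with $m=\Omega(\log n)$ rows loses only $O(\lambda\sqrt{d/m})$. For constant $\lambda$ and $z\ge d/m$, nonlinear maps therefore gain at most a constant factor here, whereas for clustering they turn an infinite loss into a finite one.

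**The main difficulty** is that the map has no regularity, and may use unrelated scales in different parts of the space. We work only with the image of the uniform measure. For clustering we prove a separator lemma for arbitrary measures in $\mathbb R^m$, and play it against an isoperimetric inequality in $\mathbb R^d$.

Our lower bounds concern the inliers and clusters selected in the reduced space, which the recovery step of the framework keeps. They do not restrict algorithms that search for the outliers again in $\mathbb R^d$.

### 1.2 Other Related Works

**Dimension reduction for fixed inputs.** Jiang et al. [2024] obtain an $O(\alpha)$-approximation for $k$-center clustering with $z$ outliers in dimension $O(\alpha^{-2}\log n+\log(kz))$, and prove lower bounds for Gaussian matrices. Larsen and Nelson [2017] prove that the JL lemma is optimal even among nonlinear maps. In these settings $O(\log n)$ dimensions always give a constant ratio, so they yield no bound of our kind.

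**Adaptive attackers.** Hardt and Woodruff [2013] break linear sketches by adaptive queries. Cherapanamjeri and Nelson [2020] and Guo et al. [2026] obtain robustness, for distance estimation and for streaming clustering respectively, by combining many independent projections. They do not hand one low-dimensional instance to a black box. Boyle et al. [2019] study compression that resists computationally bounded attackers who know the map. We know of no earlier bounds for general maps in our mixed model, where the inliers are fixed and only the outliers are adaptive.

**Random partitions and separators.** The closest work in technique is that of Charikar et al. [1998]. They show that $\Theta(\sqrt d)$ is the optimal separation parameter for random partitions of $\mathbb R^d$. This corresponds to clusters of two points and to maps whose values are unrelated labels. We use their ball carving, and our map into the line writes out a hierarchical partition in the style of Bartal [1996].

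Our Lemma 4 is related to the separator theorem for nearest neighbor graphs of Miller et al. [1997], and uses the cone argument of Stone [1977]. Pushing points onto a skeleton of a grid, as we do in Algorithm 1, goes back to Federer and Fleming [1960].

## 2 Preliminaries

Point sets are multisets, $o$ is the origin, and $\mathbb B(p,r)$ is a closed ball. We write $\mathtt{rad}(S)$ for the radius of the minimum enclosing ball of $S$. The margin of $S$ is
$$\mathtt{mar}(S)=\min_{x\in\mathtt{conv}(S)}\|x\|=\max\Big\{0,\ \max_{\|v\|=1}\min_{p\in S}\langle v,p\rangle\Big\}.$$
Always $1\le m\le d$. The symbols $C,C_1,c_0,c_1,\dots$ denote positive absolute constants.

**Definition 1 (Outliers Chosen After the Map).** An *oblivious map* is a random function $f:\mathbb R^d\to\mathbb R^m$, jointly measurable in the point and the randomness. Its distribution may depend on $d,m,n,k,z,\lambda$, but not on the data. A *clean set* $Q$ of $n-z$ points is fixed, and then $f$ is drawn. An attacker who sees $f$ and $Q$ chooses a set $Z$ of $z$ points. The input is $P=Q\cup Z$.

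**Definition 2 (One-class SVM with Outliers).** A *solution* is a set $S\subseteq P$ of size $n-z$. Its margin is $\mathtt{mar}(S)$, and its *reduced margin* is $\mathtt{mar}(f(S))$.

**Definition 3 ($k$-Center Clustering with Outliers).** A *solution* consists of disjoint, possibly empty clusters $S_1,\dots,S_k\subseteq P$ of total size $n-z$. Its *cost* is $\max_j\mathtt{rad}(S_j)$, and its *reduced cost* is $\max_j\mathtt{rad}(f(S_j))$. We write $r(Q)$ for the optimal $k$-center radius of $Q$ without outliers.

**Approximation ratio.** A solution is *$\lambda$-admissible* if its reduced margin or reduced cost is within a factor $\lambda$ of the best one. The black box is arbitrary, so a guarantee like Proposition 1 must cover every admissible solution.

We compare with $\mathtt{mar}(Q)$ and $r(Q)$. The optimum of $P$ is at least as good as that of $Q$, so our lower bounds also hold against the optimum of $P$.

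We use three standard facts (see [Vershynin, 2018] for background).

* **(F1)** Any subset of a ball of radius $R$ in $\mathbb R^q$ contains an $r$-net of itself of size at most $(1+2R/r)^q$.
* **(F2)** A uniform unit vector $\theta\in\mathbb R^q$ satisfies $\mathbb E\,e^{\langle p,\theta\rangle}\le e^{\|p\|^2/(2q)}$ for all $p$.
* **(F3)** An $m\times d$ standard Gaussian matrix has operator norm at most $4\sqrt d$, except with probability at most $e^{-2d}$.

### 2.1 Random Partitions

A partition *cuts* a set if no cell contains the whole set. We need ball carving for sets as well as for pairs.

**Lemma 1 (ball carving).** *For $q\ge1$ and $R>0$ there is a random partition of $\mathbb R^q$ into countably many Borel cells of diameter at most $2R$, with the following properties.*

1. *A finite set $F$ with $\mathtt{rad}(F)\le t$ is cut with probability at most $5t\sqrt{q\ln(2|F|)}/R$.*
2. *A ball of radius $t$ is cut with probability at most $2qt/R$.*
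3. *The cells have finitely many colors, and distinct cells of one color are at distance at least $6R$.*

*Proof.* In each round, place balls of radius $R$ at the points of an independent uniform translate of $8R\,\mathbb Z^q$. By compactness of the torus, finitely many rounds cover the space almost surely. Assign each point to the first ball containing it, and color the cells by their rounds. This gives property 3.

For properties 1 and 2 we may assume $0<t\le R$ and $F\subseteq\mathbb B(o,t)$. The center of the first ball meeting $F$ is uniform in $\bigcup_{p\in F}\mathbb B(p,R)$. So $F$ is uncut with probability at least
$$\pi=\frac{\mathrm{vol}\bigcap_{p\in F}\mathbb B(p,R)}{\mathrm{vol}\bigcup_{p\in F}\mathbb B(p,R)}.$$
For $F=\mathbb B(o,t)$ this equals $\big(\frac{R-t}{R+t}\big)^q\ge1-2qt/R$.

For finite $F$, let $\ell=\ln(2|F|)$ and $\xi=t\sqrt{2q\ell}/R$. We show $\pi\ge1-3\xi$, and may assume $\xi\le1/3$. For a unit vector $\theta$, put $h=\max_{p\in F}|\langle p,\theta\rangle|$. A point $s\theta$ with $s\ge0$ can lie in the union only if $s\le R+h$. It lies in the intersection if $s\le R-h-t^2/R$, because then $\|s\theta-p\|^2\le(s+h)^2+t^2\le R^2$. Polar integration and Bernoulli's inequality give
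$$\pi\ge\frac{1-q\,\mathbb Eh/R-qt^2/R^2}{\mathbb E\,e^{qh/R}}.$$

Let $b=\sqrt{2q\ell}/t$. By (F2), $\mathbb E\,e^{bh}\le2|F|e^{\ell}=e^{2\ell}$. Since $q/(Rb)=\xi/(2\ell)\le1$, Jensen's inequality gives $\mathbb E\,e^{qh/R}\le e^\xi$, and hence $q\,\mathbb Eh/R\le\xi$. Also $qt^2/R^2=\xi^2/(2\ell)\le\xi$. Thus $\pi\ge(1-2\xi)e^{-\xi}\ge1-3\xi$. ∎

## 3 SVM with Outliers

We begin with a geometric lemma. It says that if three random points often share a margin with a given point, then a single halfspace with that margin captures a $2^{-O(m)}$ fraction of the distribution.

**Lemma 2 (crowded halfspace).** *Let $\nu$ be a probability measure on $\mathbb R^m$ with $m\ge2$, let $a\in\mathbb R^m$, and let $0<\mu<\|a\|$. Suppose that every halfspace $\{b:\langle v,b\rangle\ge\mu\}$ with $\|v\|=1$ that contains $a$ has mass at most $\delta$. Then independent points $b_1,b_2,b_3\sim\nu$ satisfy*
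$$\Pr\big[\mathtt{mar}(\{a,b_1,b_2,b_3\})\ge\mu\big]\le3\cdot5^m\delta.$$

*Proof.* We first record a form of the usual piercing argument for balls. Consider a random ball, possibly absent, in a space of dimension at most $m-1$. Suppose its center lies in a convex set $H'$, and it covers each point of $H'$ with probability at most $\delta$. Then
$$\Pr[\text{two independent copies intersect}]\le2\cdot5^{m-1}\delta.\tag{1}$$
Indeed, fix one copy $\mathbb B(p,r)$. A ball $\mathbb B(p',r')$ with $r'\ge r$ that meets it contains a ball of radius $r$ centered on the segment $[p,p']$ within distance $2r$ of $p$. It therefore contains a point of a fixed $r$-net of $H'\cap\mathbb B(p,2r)$. This net has at most $5^{m-1}$ points, and symmetry gives (1).

Now let $\Gamma_b=\{v:\|v\|=1,\ \langle v,b\rangle\ge\mu\}$. The event in the lemma says that the caps $\Gamma_a,\Gamma_{b_1},\Gamma_{b_2},\Gamma_{b_3}$ have a common point. By hypothesis, each point of $\Gamma_a$ lies in $\Gamma_{b_i}$ with probability at most $\delta$.

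Project the sphere stereographically from a boundary point $v_0$ of $\Gamma_a$. Then $\Gamma_a\setminus\{v_0\}$ becomes a closed halfspace $H\subset\mathbb R^{m-1}$. Except with probability $3\delta$, no $\Gamma_{b_i}$ contains $v_0$. Each nonempty cap that avoids $v_0$ becomes a closed ball. Call the ball *inner* if its center is in $H$, and *outer* otherwise.

If the three balls share a point of $H$, then two of them have the same type. For two inner balls, apply (1) with $H'=H$. If two outer balls share a point of $H$, they also share its orthogonal projection onto $\partial H$. In that case apply (1) to their traces on $H'=\partial H$, which are balls of that hyperplane. With three pairs and two types, the total probability is at most $3\delta+12\cdot5^{m-1}\delta\le3\cdot5^m\delta$. ∎

**Theorem 1 (margin loss).** *Let $3\le z\le n/3$. For every oblivious map there is a clean set $Q$ of unit vectors, with $\mathtt{mar}(Q)\ge1/3$, for which the following holds with probability at least $1/2$. The attacker can add $z$ unit vectors so that some $1$-admissible solution has margin at most $C\sqrt{m/d+1/z}$.*

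**Remark 1 (the JL transform attains this bound).** Let $Q$ lie in the unit ball and have margin $\rho$ with unit normal $v^*$. Let $G$ have independent $\mathcal N(0,1/m)$ entries, where $m\ge C\rho^{-2}\ln n$. With probability at least $0.9$, the JL lemma and (F3) give
$$\|Gv^*\|\le2,\qquad \langle Gv^*,Gp\rangle\ge\rho/2\ \text{ for all }p\in Q,\qquad\|G\|\le4\sqrt{d/m}.$$
Then $\mathtt{mar}(GQ)\ge\rho/4$. Every set $S$ satisfies $\mathtt{mar}(GS)\le\|G\|\,\mathtt{mar}(S)$. So, whatever the attacker does, every $\lambda$-admissible solution has margin at least $\rho\sqrt{m/d}/(16\lambda)$. If $v$ is the optimal normal for $GS$, the direction $G^{\top}v$ achieves this bound.

*Proof (of Theorem 1).* We may assume $d\ge1000$, since otherwise the claim is trivial for large $C$. We may also assume $m\ge2$, by appending a zero coordinate. Let $w=\lfloor z/3\rfloor$ and $\delta=5^{-m}/30$, and let $\sigma$ be the uniform measure on the unit sphere of $\mathbb R^d$.

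Draw $x_0,x_1,x_2,x_3\sim\sigma$ independently. Let $Q$ contain $w$ copies of each of $x_1,x_2,x_3$, and $n-z-3w\ge w$ copies of $x_0$. By (F2), with probability at least $0.99$ all six inner products are at least $-1/8$. Every convex combination then has squared norm at least $1/4-1/8$, so $\mathtt{mar}(Q)\ge1/3$.

Fix $f$ and $x_0$. Call $\mu>0$ *crowded* if some unit vector $v$ satisfies
$$\langle v,f(x_0)\rangle\ge\mu\quad\text{and}\quad\sigma\{y:\langle v,f(y)\rangle\ge\mu\}\ge\delta.\tag{2}$$
Let $\mu^*$ be the supremum of the crowded values, or $0$ if there are none. If $\mu^*>0$, then $\mu^*$ is itself crowded, by compactness of the sphere and the reverse Fatou lemma. In that case let $Y$ be the corresponding set in (2). If $\mu^*=0$, let $Y$ be the whole sphere. In both cases $\sigma(Y)\ge\delta$, and every finite subset of $\{x_0\}\cup Y$ has reduced margin at least $\mu^*$.

Apply Lemma 2 to $a=f(x_0)$ and the image of $\sigma$, and let $\mu$ decrease to $\mu^*$. With probability at least $0.9$,
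$$\mathtt{mar}(f(Q))\le\mu^*.\tag{3}$$
(If $\mu^*=\|f(x_0)\|$, then (3) always holds.) By Fubini's theorem, we can fix $Q$ with margin at least $1/3$ such that (3) has probability at least $1/2$ over $f$.

The attacker draws $y_1,\dots,y_z$ independently from $\sigma$ conditioned on $Y$. This distribution has density at most $1/\delta$ with respect to $\sigma$. For a set $I$ of $w$ indices, a $1/2$-net of the sphere and (F2) give
$$\Pr\Big[\big\|\textstyle\sum_{i\in I}y_i\big\|\ge\tau w\Big]\le\delta^{-w}\,5^d\,e^{-d\tau^2w/8}.$$
There are at most $2^z\le32^w$ such sets. For $\tau=C\sqrt{m/d+1/z}$ the union bound is less than $1$. So the attacker can choose $Z\subseteq Y$ such that every solution containing $w$ points of $Z$ has margin at most $\tau$.

Suppose (3) holds. A solution with fewer than $w$ points of $Z$ contains all four vectors $x_i$, so its reduced margin is at most $\mu^*$. The copies of $x_0$ together with $3w$ points of $Z$ form a solution of reduced margin at least $\mu^*$. Hence some $1$-admissible solution contains at least $w$ points of $Z$. ∎

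## 4 $k$-Center Clustering with Outliers

Throughout this section, $16k\le n\le2^d$ and $\Lambda=k\sqrt{d\ln(n/k)}$.

### 4.1 The Lower Bound

**Theorem 2 (radius loss).** *Let $\sqrt{n/k}\le z\le n/3$ and $1\le\lambda\le\Lambda$. For every oblivious map there is a clean set $Q$, with $r(Q)\le1$, for which the following holds with probability at least $1/2$. The attacker can choose $Z$ so that some $\lambda$-admissible solution has cost at least*
$$c_0\,\lambda^{m/d}\Lambda^{1-m/d}.$$

Each clean cluster will be a *star*: a center with many copies, together with $w$ random points near it. If the image of a star is small compared with the local spacing of the image measure, the attacker may have no room to insert a distant point. Lemma 4 shows that if this is typical, then $\mathbb R^d$ can be split into sets of small volume that rarely cut a star. Lemma 3 shows that such a splitting is impossible.

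**Lemma 3 (isoperimetry for stars).** *Let $w\ge4$, and let $A\subset\mathbb R^d$ have positive volume at most that of a ball of radius $R$. Let $x$ be uniform in $A$ and let $u_1,\dots,u_w\sim\mathcal N(0,I/d)$, all independent. Then*
$$\Pr[x+u_i\notin A\text{ for some }i]\ \ge\ 0.9\big(1-e^{-c_1\sqrt{d\ln w}/R}\big).$$

*Proof.* We use the inequality of Brascamp, Lieb and Luttinger [1974]. For nonnegative measurable functions $g_j$ on $\mathbb R^d$ and real numbers $b_{ij}$, the integral $\int\prod_jg_j(\sum_ib_{ij}x_i)\,dx_0\cdots dx_w$ does not decrease when each $g_j$ is replaced by its symmetric decreasing rearrangement.

Apply this to $\mathbf 1_A(x_0)\prod_{i\ge1}\mathbf 1_A(x_i)\varphi(x_i-x_0)$, where $\varphi$ is the density of $u_1$. It shows that we may assume $A=\mathbb B(o,R')$ with $R'\le R$.

For small enough $c_1$ and all $w\ge4$, the maximum of $w$ independent standard Gaussians exceeds $c_1\sqrt{\ln w}$ with probability at least $0.9$. This is standard for large $w$. For each of the finitely many remaining values it follows from $1-2^{-w}>0.9$.

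Put $b=c_1\sqrt{(\ln w)/d}$. We have $\|x\|\ge R'-b$ with probability at least $1-e^{-bd/R}$. Given such an $x$, with probability at least $0.9$ some $i$ has $\langle u_i,x/\|x\|\rangle>b$. Then $\|x+u_i\|>R'$. ∎

**Lemma 4 (separator at all scales).** *Let $(a_0,\dots,a_w)$ be a random tuple of points in $\mathbb R^m$. Let $\nu$ be the law of $a_0$, and let $t=\max_i\|a_i-a_0\|$. Suppose that $\kappa>0$, $0<\eta<1$, $1\le\lambda\le T$ and $T\ge20\sqrt{m\ln(2w+2)}/\eta$. Call the tuple* light *if*
$$\nu\big(\mathbb B(a_0,\lambda t)\big)\le\kappa.$$
*Then there are finitely many disjoint Borel sets, called parts, such that:*

1. *each part has mass at most $2(81T/\lambda)^m\kappa/\eta$;*
2. *the probability that the tuple is light and is not contained in one part is at most $2\eta$.*

*Proof.* For $j\in\mathbb Z$, let $\Pi_j$ be the partition of Lemma 1 with cells of diameter at most $2^j$. Call a tuple *unlucky* if some $\Pi_j$ with $2^j\ge Tt$ cuts it. Summing over $j$, a fixed tuple is unlucky with probability at most $20\sqrt{m\ln(2w+2)}/T\le\eta$. Fix the partitions so that the random tuple is unlucky with probability at most $\eta$.

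**Building the parts.** Let $M=2(9T/\lambda)^m\kappa/\eta$. First discard the finitely many atoms of mass at least $M$. A light tuple contains none of them, since $M>\kappa$.

There is now a $j_0$ such that every ball of radius $2^{j_0}$ has remaining mass less than $M$. Otherwise, a sequence of shrinking balls of remaining mass at least $M$ would accumulate at another such atom.

For $j=j_0+1,j_0+2,\dots$, proceed as follows. While some ball of radius $2^j$ has remaining mass at least $M$, remove all cells of $\Pi_j$ that meet this ball, and let the newly removed points form a part.

Each such part has mass at least $M$, so there are at most $1/M$ of them. A part made at level $j$ lies in a ball of radius $2^{j+1}$. That ball is covered by $9^m$ balls of radius $2^{j-1}$, each of remaining mass less than $M$. So the part has mass at most $9^mM$. The points that are never removed have mass at most $M$, and they form the last part. This proves property 1.

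**Light tuples that are split.** Take a light tuple that is not unlucky and is not contained in one part. Consider the first part that takes one of its points. Say this part is made at level $j$ and lies in $\mathbb B(p,r)$, where $r=2^{j+1}$.

The partition $\Pi_j$ cuts the tuple, since otherwise this part would take all of it. Hence $t>r/(2T)$. Put $s=\lambda r/(2T)$. Then $a_0$ belongs to
$$W=\{a:\ \text{for some }s'\ge s,\ \ \mathbb B(a,s')\text{ meets }\mathbb B(p,r)\text{ and has mass at most }\kappa\}.$$
We bound the outer measure of $W$ in two pieces.

The set $W\cap\mathbb B(p,2r)$ contains an $s$-net of size at most $(1+8T/\lambda)^m$. The ball of radius $s$ around each net point has mass at most $\kappa$. So this piece has mass at most $(9T/\lambda)^m\kappa$.

Divide the exterior of $\mathbb B(p,2r)$ among at most $9^m$ cones with apex $p$, such that unit directions in one cone differ by at most $1/2$. If $a$ and $a'$ lie in one cone and $2r<\|a'-p\|\le\|a-p\|$, then
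$$\|a-a'\|\le\|a-p\|-\tfrac12\|a'-p\|\le\|a-p\|-r.$$
So for $a\in W$, all such points $a'$ lie in one ball of mass at most $\kappa$. Letting $\|a-p\|$ increase to its supremum over the points of $W$ in the cone, we see that each cone contributes at most $\kappa$.

Thus $W$ has mass at most $2(9T/\lambda)^m\kappa=\eta M$. There are at most $1/M$ sets $W$, so $a_0$ lies in one of them with probability at most $\eta$. Adding the unlucky tuples gives property 2. ∎

*Proof (of Theorem 2).* Put $\alpha=c_2\lambda^{m/d}\Lambda^{1-m/d}$, where $c_2$ is chosen below.

If $\alpha<16$, it suffices to force cost $1$. Spread $Q$ over $k+1$ locations on a line at spacing $2$, and put the outliers at $z$ further locations with the same spacing. Then $r(Q)=1$. No $k$ locations carry $n-z$ points, so every solution has cost at least $1$.

From now on $\alpha\ge16$. By rescaling, it suffices to find $Q$ with $r(Q)\le4$ and to force cost $\alpha/4$.

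**The clean set.** Let $w=\lfloor\sqrt{n/k}\rfloor$ and $\eta=1/(100k)$. Our assumptions give
$$4\le w\le z,\qquad(2w+1)k\le n-z,\qquad\ln(2w+2)\le\ln(n/k)\le3\ln w.$$
Let $\Omega\subset\mathbb R^d$ be a large ball. A random star is $(x,x+u_1,\dots,x+u_w)$, where $x$ is uniform in $\Omega$ and $u_i\sim\mathcal N(0,I/d)$. Draw $k$ independent stars with centers $x_1,\dots,x_k$. Form $Q$ by repeating each center at least $w+1$ times, so that $|Q|=n-z$.

Choose $\Omega$ so large that a star leaves $\Omega$ with probability at most $\eta$, and that some two centers are within distance $\alpha$ with probability at most $0.01$. By (F3), all the vectors $u_i$ have norm at most $4$, except with probability $2^de^{-2d}<0.01$. Call $Q$ *proper* if the centers are more than $\alpha$ apart and all these norms are at most $4$. A proper set has $r(Q)\le4$.

**Some star is not light.** Fix $f$. Apply Lemma 4 to the image of a random star, with
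$$T=2000\Lambda,\qquad\kappa=k\,\mathrm{vol}(\mathbb B(o,\alpha))/\mathrm{vol}(\Omega).$$
The preimages of the parts in $\Omega$ are disjoint. Each has volume at most that of a ball of radius
$$R=\alpha\,(200k^2)^{1/d}(81T/\lambda)^{m/d}\le C_1\alpha(\Lambda/\lambda)^{m/d}=C_1c_2\Lambda,$$
where we used $k\le2^d$ and $m\le d$. Choose $c_2$ so small that $c_1\sqrt{d\ln w}/R\ge5/k$.

By Lemma 3, the probability that the star lies inside one of these preimages is at most
$$1-0.9(1-e^{-5/k})\le1-0.89/k.$$
Hence its image is light with probability at most $1-0.89/k+3\eta=1-0.86/k$.

The stars are independent. So, with probability at least $1-e^{-0.86}-0.02>1/2$, the set $Q$ is proper and the image of some star is not light. This holds for every $f$. By Fubini's theorem, we can fix a proper $Q$ for which the image of some star is not light with probability at least $1/2$ over $f$.

**The attack.** Suppose the image of star $j$ is not light. Let $t$ be the largest distance from $f(x_j)$ to a point of this image. The set
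$$\{y\in\Omega:\ \|f(y)-f(x_j)\|\le\lambda t\}$$
has volume greater than $k\,\mathrm{vol}(\mathbb B(o,\alpha))$. So it contains a point $y$ at distance more than $\alpha$ from every center. The attacker adds $w$ copies of $y$. It also adds $z-w$ single points at distance more than $\alpha$ from each other and from all other points.

The input now consists of groups: $k$ stars, each of size greater than $w$, and other groups of size at most $w$. Different groups are at distance at least $\alpha-8\ge\alpha/2$. A solution of cost less than $\alpha/4$ has each cluster inside one group. To cover $n-z$ points, it must be the partition of $Q$ into its stars.

If this partition does not minimize the reduced cost, then every minimizer has cost at least $\alpha/4$, and we are done. Otherwise, the minimum reduced cost $r^*$ is at least $t/2$. Replace the $w$ non-central points of star $j$ by the copies of $y$. The new reduced cost is at most $\max\{r^*,\lambda t/2\}\le\lambda r^*$. So this solution is $\lambda$-admissible, and its cost is at least $\alpha/4$. ∎

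**Remark 2 (the recovery step).** For $k=1$ and $\alpha\ge16$, the recovered center can be bad even if the outliers are trimmed again around it. Let the attacker add $z$ copies of $y$. Every solution contains $x_1$, and every solution other than $Q$ contains $y$. So a solution supported on $\{x_1,y\}$ is $\lambda$-admissible. Its reduced center is $\frac12f(x_1)+\frac12f(y)$. These coefficients lift to $(x_1+y)/2$, which is more than $\alpha/2$ away from $x_1$.

### 4.2 The Upper Bounds

**Theorem 3 (radius preservation).** *Let $\lambda\ge1$. Each guarantee below holds with probability at least $0.9$ for a fixed clean set $Q$, simultaneously for all $Z$ and all $\lambda$-admissible solutions.*

**(i)** *There is an oblivious map into $\mathbb R$ for which every cluster has diameter $O(\Lambda)\cdot r(Q)$.*

**(ii)** *Suppose $d\ge\log_2^2n$. For every $m\le d$ there is an oblivious map into $\mathbb R^m$ for which, if $r(Q)\le1$, every cluster has diameter $O\big((\lambda\ln\Lambda)^{m/d}\Lambda^{1-m/d}\big)$.*

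Since the theorem bounds diameters, any convex combination of the points of a cluster can serve as its recovered center.

In both parts, let $Q_1,Q_2,\dots$ be the at most $k$ nonempty optimal clusters of $Q$. By concavity and $n\ge16k$,
$$\sum_l\sqrt{d\ln(2|Q_l|)}\le k\sqrt{d\ln(2n/k)}\le1.2\Lambda.\tag{4}$$

*Proof (of Theorem 3(i)).* For each $j\in\mathbb Z$, let $\chi_j:\mathbb R^d\to\{1,\dots,N_j\}$ be the coloring of Lemma 1 with $R=2^j$. Define weights by $b_0=1$ and $b_{j+1}=8\lambda N_jb_j$ for all $j\in\mathbb Z$. Then $\sum_{i<j}N_ib_i\le b_j/(7\lambda)$. Put
$$f(x)=\sum_{j\in\mathbb Z}b_j\big(\chi_j(x)-\chi_j(o)\big).$$
By property 2 of Lemma 1 and the Borel-Cantelli lemma, almost surely every ball around $o$ is cut at only finitely many positive levels. So the sum converges for every $x$.

If $\chi_i(x)=\chi_i(y)$ for all $i\ge j$, then $|f(x)-f(y)|\le b_j/(7\lambda)$. In this case $\|x-y\|$ avoids all intervals $(2\cdot2^i,6\cdot2^i)$ with $i\ge j$, so $\|x-y\|\le2^{j+1}$. Otherwise, the highest level at which the colors differ gives $|f(x)-f(y)|\ge6b_j/7$.

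Choose the least $j$ with $2^j\ge120\Lambda\,r(Q)$. (If $r(Q)=0$, the argument applies to every $j$.) By Lemma 1 and (4), with probability at least $0.9$ no $Q_l$ is cut at any level $i\ge j$. The minimum reduced cost is then at most $b_j/(14\lambda)$, whatever $Z$ is. So each cluster of a $\lambda$-admissible solution has an image of diameter at most $b_j/7$. Its own diameter is therefore at most $2^{j+1}\le480\Lambda\,r(Q)$. ∎

For part (ii), set
$$R=200\Lambda,\qquad L=\ln R,\qquad\alpha=K(\lambda L)^{m/d}R^{1-m/d},$$
where $K\ge4$ is a large constant. If $\alpha\ge R$, part (i) already gives the result. So assume $\alpha<R$, which implies $\alpha\ge K\lambda L$.

Let $h=\alpha/\sqrt d$ and $J=\lceil2d/L+\log_2(100k)\rceil$. Let $X$ be the set of points with at most $J$ coordinates outside $h\mathbb Z$. Let $N$ consist of the points of $X$ whose coordinates are all multiples of $h/\lceil\alpha\rceil$. Every point of $X$ is within distance $1$ of $N$.

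The map below pushes typical points onto $X$. The set $X$ is thin enough that a typical point of it has no distant collision under a Gaussian projection. The remaining points are stored separately.

> **Algorithm 1: The map for a known radius**
>
> 1. Let $\psi:\mathbb R\to\mathbb R$ equal $ih$ on $[ih,(i+1-1/L)h]$ for each $i\in\mathbb Z$, and interpolate linearly in between. Draw $\zeta$ uniformly from $[0,h)^d$, and put $\phi(x)=(\psi(x_i+\zeta_i))_{i\le d}$.
> 2. Draw an $m\times d$ matrix $G$ with independent $\mathcal N(0,1/d)$ entries. Call $p\in N$ *isolated* if no $p'\in N$ satisfies both $\alpha<\|p-p'\|\le5R$ and $\|G(p-p')\|\le24\lambda L$. Call $x$ *regular* if $\phi(x)$ is within distance $2L$ of an isolated point.
> 3. Draw the partition of Lemma 1 with radius $R$. The regular points of each cell form one *piece*. Divide all other points into countably many Borel pieces of diameter at most $\alpha$.
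> 4. On each piece, let $f$ be $G\phi$ plus a translation. Choose the translations so that the images of different pieces, which are bounded sets, are more than $8\lambda L$ apart.

*Proof (of Theorem 3(ii)).* The map $\phi$ is $L$-Lipschitz, and $\|\phi(x)-x-\zeta\|\le\alpha$ for all $x$.

**Counting net points.** Since $d\ge\log_2^2n$, both $L$ and $\log_2(200k)$ are $O(\sqrt d)$. Hence $\alpha^J\le e^{LJ}=e^{O(d)}$. Each half-open cube of the grid $h\mathbb Z^d$ contains at most $2^d\alpha^J$ points of $N$.

A ball of radius $s\ge\alpha$ meets at most $\mathrm{vol}(\mathbb B(o,2s))/h^d\le(2\sqrt{2\pi e}\,s/\alpha)^d$ of these cubes. Therefore
$$|N\cap\mathbb B(p,s)|\le(C_2s/\alpha)^d\qquad\text{for all }s\ge\alpha.\tag{5}$$

**The clean points are regular.** Let $q_l$ be the center of the minimum enclosing ball of $Q_l$. The number of coordinates of $\phi(q_l)$ outside $h\mathbb Z$ is binomial with parameters $d$ and $1/L$. It exceeds $J$ with probability at most $2^{-J}e^{d/L}\le1/(100k)$. So, with probability at least $0.99$, every $\phi(q_l)$ is within distance $1$ of a point $p_l\in N$. These points do not depend on $G$.

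For fixed $u\ne0$ and $\epsilon>0$, Markov's inequality gives
$$\Pr[\|Gu\|\le\epsilon\|u\|]\le e^{d/2}\,\mathbb E\,e^{-\chi_m^2/(2\epsilon^2)}\le e^{d/2}\epsilon^m,$$
where $\chi^2_m$ is a chi-squared variable. Take $s=2^i\alpha\le5R$ with $i\ge0$. By (5), the probability that some $p'$ with $s<\|p'-p_l\|\le2s$ prevents $p_l$ from being isolated is at most
$$\Big(\frac{2C_2s}{\alpha}\Big)^de^{d/2}\Big(\frac{24\lambda L}{s}\Big)^m\le C_3^d\,\frac{R^{d-m}(\lambda L)^m}{\alpha^d}=\Big(\frac{C_3}{K}\Big)^d.$$

There are $O(d)$ values of $s$ and at most $2^d$ clusters. So for large $K$, all the $p_l$ are isolated with probability at least $0.99$. Each $x\in Q_l$ is then regular, because $\|\phi(x)-p_l\|\le L+1\le2L$.

By Lemma 1 and (4), the partition cuts some $Q_l$ with probability at most $0.03$. By (F3), $\|G\|\le4$ with probability at least $0.99$. All the good events therefore hold together with probability at least $0.9$.

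**Admissible clusters are small.** On these events, each $Q_l$ lies in one piece and $\mathtt{rad}(f(Q_l))\le4L$. Let $x$ and $y$ belong to one cluster of a $\lambda$-admissible solution. Then $\|f(x)-f(y)\|\le8\lambda L$, so $x$ and $y$ lie in the same piece.

If they are not regular, then $\|x-y\|\le\alpha$. Otherwise, let $p$ and $p'$ be isolated points within distance $2L$ of $\phi(x)$ and $\phi(y)$. We have
$$\|p-p'\|\le2R+2\alpha+4L\le5R,\qquad\|G(p-p')\|\le8\lambda L+16L\le24\lambda L.$$
Since $p$ is isolated, $\|p-p'\|\le\alpha$. Hence $\|x-y\|\le3\alpha+4L\le4\alpha$. ∎

**Time complexity.** The maps of Theorem 3 serve to show how sharp Theorem 2 is. We do not claim that these maps, or the attacks in Theorems 1 and 2, can be computed in polynomial time.

## 5 Future Work

With a known radius, Theorems 2 and 3 differ by a factor $O((\ln\Lambda)^{m/d})$, which is constant for $m\le d/\ln\ln\Lambda$. We do not know whether this factor is needed for larger $m$. We also do not know whether the exponent $1-m/d$ can be attained without knowing the radius. Finally, our attacker has to find preimages under $f$, so it would be interesting to learn whether cryptographic assumptions can restore Proposition 1 against efficient attackers.
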